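\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\SP}{\#\mathrm{P}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Complexity Blowup of the Capacity of Gaussian Channels with Closed-Form Noise Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Grigorescu, Schaefer, and Poor showed that a smooth, polynomial time computable noise power spectral density (p.s.d.) can give the band-limited additive colored Gaussian noise (ACGN) channel a capacity that is not polynomial time computable, unless $\FP_1=\SP_1$. Their example rests on a function assembled from infinitely many bumps. This paper shows that one finite formula suffices. We construct a noise p.s.d. from $f$, $1/f$, rational numbers, $\pi^{\pm1}$, and $\ln 2$, using only addition, multiplication, $\exp$, and $\sin$. It is strictly positive, infinitely differentiable, and polynomial time computable on $[0,1]$. For every rational bandwidth in $(0,1]$ and every positive rational power, its capacity and its water level are $\SP_1$-complete real numbers. So is its integral over $[0,1]$. For a second spectrum of the same kind, the capacity as a function of the bandwidth is $\SP$-complete. Both formulas are holomorphic on $\C\setminus\{0\}$. The one singular point cannot be avoided unless $\FP_1=\SP_1$ or $\FP=\SP$, respectively, since positive polynomial time computable spectra that are analytic on the closed band have polynomial time computable capacities.
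\end{abstract}

\section{Introduction}

The band-limited additive colored Gaussian noise (ACGN) channel is the basic model of a frequency selective link. Its capacity is obtained from the noise power spectral density (p.s.d.) by water pouring \cite{shannon,gallager}. When the p.s.d. is given by a formula, the capacity is an explicit one-dimensional integral, and its evaluation is usually regarded as routine.

Boche, Grigorescu, Schaefer, and Poor studied this evaluation on a Turing machine (TM). They showed that a computable p.s.d. can have a non-computable capacity \cite{bgsp0}. In \cite{bgsp} they considered strictly positive, polynomial time computable spectra at high power. They gave an infinitely differentiable example whose capacity-achieving p.s.d. has a $\SP_1$-complete value. They also gave one whose capacity cannot be computed to $M$ bits in time polynomial in $M$, unless $\FP_1=\SP_1$. They call this a complexity blowup.

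These examples come from the hard integrands of Friedman and Ko \cite{friedman,ko}. Such an integrand has a separate bump for each accepting computation of a TM. It is therefore natural to suspect that the blowup disappears for functions that can be written down. Kawamura, M\"uller, R\"osnick, and Ziegler call the known examples artificial and ask which functions admit efficient integration \cite[Question~1.5]{kmrz}.

The positive results support this suspicion. Integration preserves polynomial time computability for analytic functions \cite{muller} and for Gevrey functions \cite{llm,kmrz}. Kone\v{c}n\'y and Neumann \cite{kn} extended this to all terms formed from such functions by composition, maxima, square roots, and arithmetic with denominators bounded away from zero.

The negative results for formulas concern different problems. In \cite{plaisted}, integration is $\mathrm{NP}$-hard because the formula is the input and grows with the instance. The formula is also the input in Richardson's undecidability theorem \cite{richardson}. The closed-form maps of \cite{km,gcb} simulate a TM when they are iterated an unbounded number of times. We know of no earlier example of a fixed elementary function that is polynomial time computable and has a $\SP_1$-hard integral.

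In this paper we give such a function and use it as a noise p.s.d. Its formula involves only $f$, $1/f$, rational numbers, $\pi^{\pm1}$, $\ln2$, addition, multiplication, $\exp$, and $\sin$. It is infinitely differentiable on $[0,1]$. Its capacity and water level are $\SP_1$-complete for every rational bandwidth in $(0,1]$ and every rational power $P>0$ (Theorem~\ref{thm:main}). For a second formula, the capacity as a function of the bandwidth is $\SP$-complete (Theorem~\ref{thm:band}). Without the symbol $1/f$, every positive spectrum of this kind has a polynomial time computable capacity. The blowup of \cite{bgsp} thus extends to formulas with a single singular point, and to no formula without one.

The proof has an arithmetic part and an analytic part. The arithmetic part encodes accepting computations, one to one, as short integer solutions of a fixed system with real exponentials. It builds on methods from Hilbert's tenth problem \cite{davis,matiyasevich} and from Adleman and Manders \cite{am,ma}. They asked whether polynomial equations with short solutions define every set in $\mathrm{NP}$, and \cite{prequad} reports recent claims of a positive answer. We do not use those claims. We need control of the number of solutions but may use exponentials, and we prove the required statement in full.

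The analytic part is the main contribution. An analytic function cannot be switched off between two bumps, and small errors made at one scale would hide all digits stored at finer scales. We therefore spread each solution over a long arithmetic progression of pulses under one common envelope. The exponential accuracy of the trapezoidal rule \cite{tw} then gives all solutions for the same input the same weight, up to a negligible error.

Section~\ref{sec:channel} recalls the channel, and Section~\ref{sec:problem} states the questions. Section~\ref{sec:framework} fixes the complexity notions. Section~\ref{sec:blowup} contains the construction and the main theorems, and Section~\ref{sec:discussion} discusses them. Auxiliary lemmas are proved in the appendices.

\section{Band-Limited Gaussian Channels}
\label{sec:channel}

Let the noise have a continuous p.s.d. $N>0$ on the band $[0,B]$, and let $P>0$ be the power constraint. Put
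\[
W(\lambda)=\int_0^B[\lambda-N(f)]_+\,df .
\]

\begin{thm}[\cite{shannon,gallager}]
Let the water level $L$ be the solution of $W(L)=P$. The capacity-achieving p.s.d. is $P_x^*(f)=[L-N(f)]_+$, and the capacity is
\begin{equation}\label{eq:cap}
C(N,B,P)=\int_0^B[\ln L-\ln N(f)]_+\,df .
\end{equation}
\end{thm}

We use the same formulas when $N$ has finitely many jumps. Since $W$ is convex and $W(0)=0$,
\begin{equation}\label{eq:slope}
|W(\lambda)-P|\ge \frac PL\,|\lambda-L|\qquad(\lambda\ge0).
\end{equation}
If the powers $P_1<P_2$ have water levels $L_1,L_2$ and capacities $C_1,C_2$, then
\begin{equation}\label{eq:diff}
\frac1B\le\frac{L_2-L_1}{P_2-P_1}\le\frac{L_1}{P_1},
\qquad
0\le\frac{C_2-C_1}{P_2-P_1}\le\frac1{L_1}.
\end{equation}
The first pair holds because $W$ has slope at most $B$ and satisfies \eqref{eq:slope}. The second holds because $\ln$ has slope at most $1/L_1$ on $[L_1,\infty)$.

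\section{Problem Formulation}
\label{sec:problem}

We use a narrow notion of formula. In particular, it admits no real parameter in whose digits information could be hidden.

\begin{defn}
A continuous function $N$ on $[0,1]$ has a \emph{closed form} if on $(0,1]$ it is obtained from $f$, $1/f$, rational numbers, $\pi$, $1/\pi$, and $\ln2$ by finitely many additions, multiplications, and applications of $\exp$ and $\sin$. A \emph{regular closed-form spectrum} is a function $N\colon[0,1]\to[1,2]$ with $N(0)=1$ that has a closed form, is infinitely differentiable on $[0,1]$, and is polynomial time computable.
\end{defn}

Every such formula defines a holomorphic function on $\C\setminus\{0\}$. A simple regular closed-form spectrum is $1+e^{-1/f}\sin^2(1/f)$. We first fix all parameters of the channel, so that the precision is the only input.

\emph{Question 1}: How hard can it be to compute the capacity and the capacity-achieving p.s.d. of a regular closed-form spectrum?

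Next we let the bandwidth be part of the input.

\emph{Question 2}: How hard can it be to compute the capacity of a regular closed-form spectrum as a function of the bandwidth?

\section{Complexity Framework}
\label{sec:framework}

\subsection{Real Numbers and Counting Classes}

We follow \cite{ko} and write $\N=\{0,1,\dots\}$. A real number is \emph{polynomial time computable} if a TM approximates it within $2^{-M}$ in time polynomial in $M$. The definition for a function on a compact interval is the same, with the argument supplied by an oracle. For a Lipschitz function it suffices to treat rational arguments in time polynomial in $M$ and their length.

A function $g\colon\{0,1\}^*\to\N$ is in $\SP$ if $g(w)$ is the number of words $y\in\{0,1\}^{\ell(|w|)}$ for which a fixed polynomial time TM accepts $wy$. Here $\ell$ is a polynomial with positive integer coefficients, the \emph{witness length}. The class $\SP_1$ consists of the restrictions of these functions to unary inputs $0^n$. The witnesses remain binary. The classes $\FP$ and $\FP_1$ consist of the polynomial time computable $\N$-valued functions on binary and unary inputs. Both $\SP$ and $\SP_1$ contain functions that are complete under polynomial time Turing reductions \cite{valiant}. For consequences of $\FP_1=\SP_1$, see \cite{gor}.

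\begin{defn}
A real number $x$ is \emph{$\SP_1$-complete} if the task of approximating $x$ within $2^{-M}$, given $0^M$, is polynomial time Turing equivalent to a $\SP_1$-complete function. A real function is \emph{$\SP$-complete} if the task of approximating it within $2^{-M}$, given $0^M$ and a rational argument, is polynomial time Turing equivalent to a $\SP$-complete function. Reductions must succeed for every choice of valid approximations.
\end{defn}

Let $\phi\ge0$ be Lipschitz and polynomial time computable. After scaling, a Riemann sum of rounded values of $\phi$ is a counting function. Hence an integral of $\phi$ can be computed in polynomial time with a $\SP$ oracle. A $\SP_1$ oracle suffices when the precision is the only input \cite{friedman,ko}.

\subsection{Analytic Spectra}

The next two lemmas are standard; compare \cite{muller,kmrz,kn}.

\begin{lem}\label{lem:quad}
Let $\phi$ be a real function on a rational box of dimension one or two, with sides at most $R\ge1$. Suppose that $\phi$ extends holomorphically, with $|\phi|\le R$, to the polydisc of radius $1/R$ around every point of the box. Then a rational piecewise polynomial within $2^{-M}$ of $\phi$ can be computed from approximate values of $\phi$, in time polynomial in $R$, $M$, and the length of the description of the box.
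\end{lem}

\begin{proof}
Cut the box into boxes with sides at most $1/(10R)$. Interpolate on each at $j$ equally spaced nodes per coordinate. By Cauchy's estimate, the error in one coordinate is at most $R\,10^{-j}$. The interpolation operator in one coordinate has norm at most $2^j$. Hence $j=O(M+\log R)$ nodes and $O(j)$ bits per value suffice.
\end{proof}

\begin{lem}\label{lem:analytic}
Let $[0,B]$ be divided into finitely many rational intervals. Suppose that on each of them $N$ agrees with a function that is positive, analytic, and polynomial time computable on the closed interval. Then $L$ and $C$ are polynomial time computable functions of $P$ on every compact subinterval of $(0,\infty)$.
\end{lem}

\begin{proof}
Approximate $N$ and $\ln N$ by Lemma~\ref{lem:quad}. The real roots of a rational polynomial can be approximated in polynomial time \cite[Theorem~5]{kn}, so its positive part can be integrated in polynomial time. This evaluates $W$. By \eqref{eq:slope}, bisection gives $L$, and then \eqref{eq:cap} gives $C$.
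\end{proof}

\section{Complexity Blowup for Closed-Form Spectra}
\label{sec:blowup}

We first show that the values of any counting function can be stored in a closed-form spectrum. We write $a\asymp b$ if $a/b$ lies between two positive constants. Implied constants may depend on the counting function and on other fixed data.

\begin{thm}\label{thm:encode}
Let $g\in\SP$ have witness length $\ell$. There are a regular closed-form spectrum $N$, positive integers $c,d$, and, for each nonempty word $w$, an integer $h_w$ and numbers $\alpha_w,\beta_w>0$ with the following properties. Here $n=|w|$ and $k_n=(n+1)^{2c}$.
\begin{enumerate}
\item The integers $h_w$ are distinct and computable in polynomial time. Moreover, $2^{k_n}\le h_w<2^{k_n+1}$ and $n+\ell(n)\le k_n/2$.
\item The numbers $\alpha_w$ and $\beta_w$ can be approximated within $2^{-M}$ in time polynomial in $n$ and $M$. They satisfy
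\begin{equation}\label{eq:size}
\alpha_w\asymp 2^{-(4d+5)k_n}e^{-\pi^2k_n^2/4},\qquad \beta_w/\alpha_w\to1\quad(n\to\infty).
\end{equation}
\item For all integers $T\ge1$,
\begin{align}
\int_0^{1/T}(N(f)-1)\,df&=\sum_{h_w\ge T}g(w)\alpha_w+O(e^{-T}),\label{eq:intN}\\
\int_0^{1/T}\ln N(f)\,df&=\sum_{h_w\ge T}g(w)\beta_w+O(e^{-T}).\label{eq:intlog}
\end{align}
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{lem:arith} in Appendix~\ref{app:arith} provides $c$, $d$, and integers $h_w$ that satisfy the first statement. It also provides a function $F(h,k,x)$ that is an integer polynomial in
\[
h,\quad k,\quad x_i,\quad 2^{-x_i^2},\quad e^{-(x_i/h)^2}\qquad(1\le i\le d).
\]
For integers $h\ge1$ and $k$, and for $x\in\N^d$, we have $|F|\ge1$. If $(h,k)=(h_w,k_{|w|})$, then exactly $g(w)$ tuples $x$ give $F>0$, and their entries are less than $h^2$. For all other pairs $(h,k)$, no tuple gives $F>0$.

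\emph{Step 1: The envelope.}
Put $t=1/f$ and $\sigma(x)=\exp(-e^{-x})$. Let $\sT$ be the smallest ring of functions of $t$ that contains $t$, $1/t$, the rationals, and $\pi^{\pm1}$, and is closed under the four outer functions
\begin{equation}\label{eq:outer}
\sin x,\qquad e^{-x^2},\qquad 2^{-x^2},\qquad \sigma(x).
\end{equation}
Set $D=4d+6$ and
\[
E(t,\theta)=\exp\Big(-t^2\big(\sin^2(\pi t)+\sin^2(\pi t^2)+\sin^2(\pi\theta)\big)\Big).
\]
Then $E(t,t^D)\in\sT$. Let $h,m,z$ be the integers nearest to $t,t^2,t^D$, and put $k=m-h^2$. Let $\Omega$ be the set of $t\ge16$ for which all three rounding errors are at most $t^{-1/2}$. Since $|\sin\pi x|\ge2\operatorname{dist}(x,\Z)$, we have $E(t,t^D)=O(e^{-t})$ on $[1,\infty)\setminus\Omega$.

\emph{Step 2: Reading the digits of $z$.}
Call a function $\phi$ \emph{approximable} on a subset of $\Omega$ if for every $j$ there is a $u\in\sT$ with $u-\phi=O(t^{-j})$ on that subset. Members of $\sT$ grow at most polynomially, and the functions \eqref{eq:outer} are Lipschitz on the real line. Hence the approximable functions form a ring closed under \eqref{eq:outer}.

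An integer-valued $\phi$ is approximable as soon as $u-\phi=O(t^{-1/2})$ for one $u\in\sT$. Indeed, replacing $u$ by $u-\sin(2\pi u)/(2\pi)$ turns an error $\varepsilon$ into $O(|\varepsilon|^3)$. A similar contraction is used in \cite{gcb}. Thus $h$, $k$, and $z$ are approximable on $\Omega$. So is $1/h$, because
\[
\frac1h=\frac1t\sum_{i<j}\Big(1-\frac ht\Big)^i+O(t^{-j}).
\]

Put $H=h^4$. Let $x_1,\dots,x_d$ be the lowest $d$ digits of $z$ in base $H$, so that $z\equiv\sum_i x_iH^{i-1}\pmod{H^d}$. For $1\le i\le d$ define
\[
F_i=H^{2i}\,\sin\frac{\pi(z+\frac12)}{H^i}\;\sin\frac{\pi(h^2H^{i-1}-z-\frac12)}{H^i}.
\]
This function is approximable on $\Omega$ and has period $H^i$ in $z$. Each sine has modulus at least $H^{-i}$, so $|F_i|\ge1$. For $0\le z<H^i$ the first sine is positive, and the second is positive exactly when $z<h^2H^{i-1}$. Therefore $F_i>0$ if and only if $x_i<h^2$.

Let $\Omega'$ be the part of $\Omega$ where $F_1,\dots,F_d$ are all positive. Let $\theta_i$ be the fractional part of $z/H^i$. Then $\theta_0=0$ and $H\theta_i=x_i+\theta_{i-1}$. On $\Omega'$ we have $\theta_i<h^{-2}$, and hence
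\[
\frac H{2\pi}\sin\frac{2\pi z}{H^i}=H\theta_i+O(H\theta_i^3)=x_i+O(h^{-2}).
\]
Thus every $x_i$ is approximable on $\Omega'$, and so is $F_0=F(h,k,x)$.

\emph{Step 3: The spectrum.}
Choose $u_0,\dots,u_d\in\sT$ with $u_i-F_i=O(1/t)$, on $\Omega'$ for $i=0$ and on $\Omega$ for $i\ge1$. Define
\begin{equation}\label{eq:formula}
G(t)=E(t,t^D)\prod_{i=0}^d\sigma\big(2t\,u_i(t)\big),\qquad N(f)=1+G(1/f),\qquad N(0)=1 .
\end{equation}
Then $G\in\sT$ and $0<G<1$ on $[1,\infty)$. If $u_i\ge1/2$, the $i$th factor is within $e^{-t}$ of $1$. If $u_i\le-1/2$, it is within $e^{-t}$ of $0$. On $\Omega$, the product therefore differs by $O(e^{-t})$ from the indicator of the condition that $F_0,\dots,F_d$ are all positive.

To describe this condition, put
\[
q_w=h_w^{4d},\qquad J_w=\{t>0:\ |t^2-h_w^2-k_{|w|}|\le\tfrac12\}\subset(h_w,h_w+\tfrac12).
\]
The $g(w)$ tuples with $F(h_w,k_{|w|},x)>0$ are the digit vectors of a set $\sR_w$ of $g(w)$ residues modulo $q_w$. Let $\sA$ be the union over $w$ of the sets $\{t\in J_w: z\bmod q_w\in\sR_w\}$. Together with Step~1, we obtain
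\begin{equation}\label{eq:ideal}
G(t)=E(t,t^D)\,\mathbf 1_{\sA}(t)+O(e^{-t})\qquad(t\ge1).
\end{equation}

From now on write $h=h_w$, $k=k_{|w|}$, and $q=q_w$. For $t\in J_w$ let $t^2=h^2+k+\delta$. Then $t-h=(k+\delta)/(t+h)$, which gives
\begin{equation}\label{eq:amp}
t^2\sin^2(\pi t)=\frac{\pi^2}4(k+\delta)^2\big(1+O(k^2/h^2)\big)=\frac{\pi^2}4(k+\delta)^2+O(1).
\end{equation}
Since $k\ge\log_2t-1$ on $J_w$, equations \eqref{eq:ideal} and \eqref{eq:amp} show that $G(t)=O(t^{-j})$ for every $j$. By Lemma~\ref{lem:tame}, $N$ is a regular closed-form spectrum.

\emph{Step 4: The weights.}
Let $\Phi(y)$ be $y$ or $\ln(1+y)$. Define $\alpha_w$ in the first case, and $\beta_w$ in the second, as
\begin{equation}\label{eq:weight}
\frac1q\int_{J_w}\int_{-1/2}^{1/2}\Phi\big(E(t,\theta)\big)\,d\theta\,\frac{dt}{t^2}.
\end{equation}
Substitute $t^2=h^2+k+\xi/h$ and $\theta=\eta/h$, where $|\xi|,|\eta|\le h/2$. The measure $t^{-2}\,d\theta\,dt$ becomes $(2h^2t^3)^{-1}d\eta\,d\xi$. By \eqref{eq:amp}, the first term of $-\ln E$ is $\pi^2k^2/4+O(1+|\xi|)$. The sum of the other two is at least $4(\xi^2+\eta^2)$ and is $O(\xi^2+\eta^2)$. This proves the first part of \eqref{eq:size}. The second part holds because $E\to0$ uniformly on $J_w$ as $n\to\infty$.

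We shall use the following observation twice.
\begin{itemize}
\item[$(*)$] If the exponent of $E$ moves from a real value by a complex amount of modulus at most $1$, then $|E|$ grows by a factor less than $3$ and $\operatorname{Re}E$ stays positive. Hence $\Phi(E)$ stays holomorphic and $|\Phi(E)|\le|E|$.
\end{itemize}
To compute \eqref{eq:weight}, restrict to $|\xi|,|\eta|\le\min\{h/2,M+1\}$. This costs less than $2^{-M-1}$. Within complex distance $1$ of this box, the functions $t\sin(\pi(t-h))$, $t\sin(\pi\xi/h)$, and $t\sin(\pi\eta/h)$ are holomorphic and $O(k+M)$. The exponent of $E$ is minus the sum of their squares. By Cauchy's estimate, $(*)$ applies within a distance of order $(k+M)^{-2}$. Lemma~\ref{lem:quad} now gives the second statement.

\emph{Step 5: All residues have the same weight.}
Fix a residue $r$ modulo $q$. Let $I$ be the image of $J_w$ under $u=t^D$, and put
\[
\phi_\theta(u)=\frac1D\,u^{-1-1/D}\,\Phi\big(E(u^{1/D},\theta)\big).
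\]
Writing $u=z+\theta$ with $|\theta|\le1/2$, we get
\begin{equation}\label{eq:comb}
\int_{J_w}\Phi\big(E(t,t^D)\big)\,\mathbf 1_{\{z\equiv r\ (\mathrm{mod}\ q)\}}\,\frac{dt}{t^2}
=\int_{-1/2}^{1/2}\ \sum_{u\in I\cap(r+\theta+q\Z)}\phi_\theta(u)\,d\theta .
\end{equation}
Keep $\theta$ fixed and move $u\in I$ by a complex amount of modulus at most $2qh$. Then $t$ moves by $O(qh\cdot h^{1-D})=O(h^{-4})$. The $t$-derivative of the exponent of $E$ is $O(h^3)$ there, so $(*)$ applies for large $h$. Thus $\phi_\theta$ is holomorphic and bounded by $3$ within distance $2qh$ of $I$. At the endpoints of $J_w$ we have $\sin^2(\pi t^2)=1$. Hence $|\phi_\theta|\le3e^{-h^2}$ within distance $2qh$ of the endpoints of $I$.

Since $|I|=O(h^D)$, Lemma~\ref{lem:trap} shows that the sum in \eqref{eq:comb} equals $q^{-1}\int_I\phi_\theta+O(e^{-2h})$, uniformly in $r$ and $\theta$. So \eqref{eq:comb} equals \eqref{eq:weight} up to $O(e^{-2h})$, whatever the residue $r$ is.

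Finally,
\[
\int_0^{1/T}\Phi(N(f)-1)\,df=\int_T^\infty\Phi(G(t))\,\frac{dt}{t^2},
\]
and $\Phi$ is $1$-Lipschitz on $[0,1]$ with $\Phi(0)=0$. Insert \eqref{eq:ideal} and sum \eqref{eq:comb} over all $w$ with $h_w\ge T$ and all $r\in\sR_w$. The total error is $O\big(e^{-T}+\sum_{h\ge T}h^{4d}e^{-2h}\big)=O(e^{-T})$. This proves \eqref{eq:intN} and \eqref{eq:intlog}.
\end{proof}

\begin{rem}
The exponential error term is what makes the stored values readable. Lemma~\ref{lem:quad} integrates over $[1/T,1]$ in time polynomial in $T$. By \eqref{eq:intN} and \eqref{eq:intlog}, $T$ needs to be only as large as the number of digits required. An error that decays like a power of $T$ would force an exponentially large $T$.
\end{rem}

We can now answer Question~1.

\begin{thm}\label{thm:main}
There is a regular closed-form spectrum $N_1$ such that, for every rational $B\in(0,1]$ and every rational $P>0$, the capacity $C(N_1,B,P)$, the water level $L$, and the value $P_x^*(0)$ are $\SP_1$-complete. The number $\int_0^1N_1(f)\,df$ is also $\SP_1$-complete. In particular, each of these numbers is polynomial time computable if and only if $\FP_1=\SP_1$.
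\end{thm}

\begin{proof}
Let $0^n\mapsto s_n$ be $\SP_1$-complete. Apply Theorem~\ref{thm:encode} to the function $g$ with $g(0^n)=s_n$ and $g=0$ on all other words. Call the spectrum $N_1$, and write $h_n,\alpha_n,\beta_n$ for the data of $0^n$. For $i>n$ we have $k_i^2-k_n^2\ge k_i$ and $\ell(i)\le k_i/2$. So \eqref{eq:size} gives
\begin{equation}\label{eq:tail}
\sum_{i>n}2^{\ell(i)}(\alpha_i+\beta_i)=o(\alpha_n).
\end{equation}

Fix $B$ and $P$. Since $N_1\ge1$, we have $L\ge1+P/B$. Choose a rational $b\in(0,B)$ with $N_1\le1+P/B$ on $[0,b]$. This interval lies under water. Put
\[
A=\int_0^b(N_1-1)\,df,\qquad A'=\int_0^b\ln N_1\,df .
\]
Consider the spectrum that equals $1$ on $[0,b]$ and $N_1$ on $(b,B]$. Let $\Lambda$ and $\Gamma$ be its water level and capacity as functions of the power. They are polynomial time computable on $[P,P+2]$ by Lemma~\ref{lem:analytic}, and
\begin{equation}\label{eq:split}
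L=\Lambda(P+A),\qquad C(N_1,B,P)=\Gamma(P+A)-A'.
\end{equation}
The integrals $A$ and $A'$ can be computed in polynomial time with a $\SP_1$ oracle. Hence so can $L$ and the capacity.

For hardness we recover $s_n$ for large $n$. Put $T=4k_n^2$, so that $2^{-T}=o(\alpha_n)$ by \eqref{eq:size}. Let $A_T$ and $A_T'$ be the parts of the integrals $A$ and $A'$ over $[1/T,b]$. By Lemmas~\ref{lem:tame} and~\ref{lem:quad}, applied in the variable $t$, they can be computed within $2^{-T}$ in time polynomial in $T$.

Let $n_0$ be the least index with $h_{n_0}\ge T$. Then $n_0\le n$, and $n_0\to\infty$ as $n\to\infty$. For integer vectors $v=(v_{n_0},\dots,v_n)$ with $0\le v_i\le2^{\ell(i)}$, define
\[
\Psi(v)=\Gamma\Big(P+A_T+\sum_iv_i\alpha_i\Big)-A_T'-\sum_iv_i\beta_i .
\]
This can be evaluated within $o(\alpha_n)$ in time polynomial in $n$. Let $s=(s_{n_0},\dots,s_n)$. By \eqref{eq:diff}, \eqref{eq:intN}, \eqref{eq:intlog}, \eqref{eq:tail}, and \eqref{eq:split},
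\[
C(N_1,B,P)=\Psi(s)+o(\alpha_n).
\]

Suppose that $v$ precedes $v'$ lexicographically, with first difference $v_i'-v_i=j\ge1$. Passing from $v$ to $v'$ increases each of the two sums in $\Psi$ by $j\alpha_i(1+o(1))$. By \eqref{eq:diff}, the slope of $\Gamma$ on $[P,\infty)$ is at most $B/(B+P)$. Hence, for large $n$,
\[
\Psi(v)-\Psi(v')\ge j\alpha_i\Big(\frac P{B+P}-o(1)\Big)\ge\frac{P}{2(B+P)}\,\alpha_n .
\]
An approximation of the capacity within $2^{-T}$ therefore tells whether a given $v$ precedes, equals, or follows $s$. Binary search finds $s$, and hence $s_n$, in polynomial time. The finitely many small $n$ are handled by a table.

For the water level, use $\Lambda(P+A_T+\sum_iv_i\alpha_i)$ in place of $\Psi(v)$. By \eqref{eq:diff}, the slopes of $\Lambda$ on $[P,P+2]$ lie between positive constants. These values therefore increase lexicographically with gaps of at least $\alpha_n/2$, and the same search applies.

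Finally, $P_x^*(0)=L-1$. For $B=P=1$ the whole band is under water, so $\int_0^1N_1\,df=L-1$.
\end{proof}

\begin{rem}
The hardness proof for the capacity in \cite{bgsp} compares two channels at high power and concludes that at least one of them is hard. Theorem~\ref{thm:main} gives completeness for one spectrum at every positive rational power. It does not require the whole band to be used.
\end{rem}

\begin{rem}
Assume $\FP_1\ne\SP_1$. By Lemma~\ref{lem:analytic}, the formula for $N_1$ cannot be replaced by one that is also holomorphic at $f=0$. In particular, the symbol $1/f$ cannot be omitted. The same lemma shows that removing any fixed rational interval $[0,\varepsilon]$ from the band makes the capacity of $N_1$ polynomial time computable.
\end{rem}

The answer to Question~2 gives a blowup under the weaker assumption $\FP\ne\SP$.

\begin{thm}\label{thm:band}
There is a regular closed-form spectrum $N_2$ such that, for every rational $P>0$, the function $B\mapsto C(N_2,B,P)$ on $(0,1]$ is $\SP$-complete. The function $B\mapsto\int_0^BN_2(f)\,df$ is also $\SP$-complete.
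\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:encode} to a $\SP$-complete function $g$, and call the spectrum $N_2$. With a $\SP$ oracle we can evaluate $\int_0^BN_2$, the function $W$, and the integral \eqref{eq:cap} at any rational level. We have $1\le L\le2+P/B$, and by \eqref{eq:slope} bisection finds $L$. This proves the upper bounds.

For hardness, let $w$ be a long word and let $k=k_{|w|}$. Denote the left-hand sides of \eqref{eq:intN} and \eqref{eq:intlog} by $a(T)$ and $a'(T)$. Then
\begin{equation}\label{eq:window}
\begin{aligned}
a(h_w)-a(h_w+1)&=g(w)\alpha_w+o(\alpha_w),\\
a'(h_w)-a'(h_w+1)&=g(w)\beta_w+o(\beta_w).
\end{aligned}
\end{equation}
The first identity recovers $g(w)$ from two values of the antiderivative.

Let $T\in\{h_w,h_w+1\}$. The band $[0,1/T]$ is under water, since $L\ge1+PT\ge2$. Thus
\[
C(N_2,1/T,P)=\frac1T\ln\big(1+TP+Ta(T)\big)-a'(T)
=\frac1T\ln(1+TP)-a'(T)+O\Big(\frac{a(T)}T\Big).
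\]
The values of $g$ on the words of length $i$ sum to at most $2^{k_i/2}$. As in \eqref{eq:tail}, this gives $a(T)=O(2^{k/2}\alpha_w)$. Since $T\ge2^k$, the last error term is $o(\beta_w)$. Two capacity values, each with $O(k^2)$ bits, therefore determine the second difference in \eqref{eq:window} within $o(\beta_w)$. Dividing by $\beta_w$ and rounding gives $g(w)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The complexity blowup found in \cite{bgsp} does not depend on spectra that are defined piece by piece. It occurs for one finite formula in $\exp$ and $\sin$ that is smooth, easy to evaluate, and holomorphic away from one point. An explicit integral expression for a capacity therefore does not by itself give an efficient algorithm for its digits, unless $\FP_1=\SP_1$.

The statements about integrals do not involve the channel. They show that the hard integrands of Friedman and Ko \cite{friedman,ko} can be taken to be elementary functions. They also show that, unless $\FP_1=\SP_1$, the lower bound on denominators in the tractable language of \cite{kn} cannot be dropped. This remains so if the only vanishing denominator is $f$ and the resulting function is infinitely differentiable and polynomial time computable.

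The results have two limits. They concern running time as a function of the number of digits, so they do not obstruct approximation at a fixed accuracy. Also, the formula \eqref{eq:formula} is long, because $F$ contains the transition table of a TM. We do not know how short a formula with a $\SP_1$-complete integral can be.

\appendices

\section{Analytic Lemmas}

The first lemma concerns the ring $\sT$ from the proof of Theorem~\ref{thm:encode}.

\begin{lem}\label{lem:tame}
Let $u\in\sT$.
\begin{enumerate}
\item There is a $\kappa$ such that, for every real $t\ge1$, we have $|u(t)|\le(2t)^\kappa$, and $|u(s)-u(t)|\le1/2$ for all complex $s$ with $|s-t|\le(2t)^{-\kappa}$.
\item For rational $t\ge1$, the value $u(t)$ can be approximated within $2^{-M}$ in time polynomial in $M$ and the length of $t$.
\item Suppose that $u(t)=O(t^{-j})$ on $[1,\infty)$ for every $j$. Then $u(1/f)$, extended by $0$ at $f=0$, is infinitely differentiable and polynomial time computable on $[0,1]$.
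\end{enumerate}
\end{lem}

\begin{proof}
By Cauchy's estimate, the first statement is equivalent to a bound $|u|\le(2t)^{\kappa'}$ on a disc of radius $(2t)^{-\kappa'}$ around $t$, for some $\kappa'$. Such a bound holds for the generators and is preserved by sums and products. Members of $\sT$ are real on the real axis, and the functions \eqref{eq:outer} are entire and bounded on the strip $|\operatorname{Im}x|\le1$. So the bound is also preserved by composition.

For the second statement, all intermediate values have $O(\log 2t)$ bits before the binary point, and the outer functions are Lipschitz. The sine is evaluated after reduction modulo $2\pi$. The other three outer functions are within $2^{-M}$ of $0$ or $1$ when $|x|>M+1$, and they are evaluated in the usual way otherwise.

For the third statement, every derivative of $u$ grows at most polynomially, by the first statement and Cauchy's estimate. Taylor's formula gives
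\[
|u'(t)|\le\frac2\varepsilon\max_{[t,t+1]}|u|+\varepsilon\max_{[t,t+1]}|u''|\qquad(0<\varepsilon\le1).
\]
Taking $\varepsilon$ to be a large negative power of $t$ shows that $u'$ also decays faster than every power. By induction, so does every derivative. Hence all derivatives of $u(1/f)$ tend to $0$ as $f\to0$, which proves smoothness. The function is then Lipschitz, and the second statement shows that it is polynomial time computable.
\end{proof}

The second lemma is the classical contour estimate for the trapezoidal rule \cite{tw}, stated for a finite interval.

\begin{lem}\label{lem:trap}
Let $I$ be a compact real interval, $q>0$, and $h\ge1$. Let $\phi$ be holomorphic and bounded by $3$ within distance $2qh$ of $I$. Let $|\phi|\le\varepsilon$ within distance $2qh$ of the endpoints of $I$. Then, for every real $u_0$,
\[
\sum_{u\in I\cap(u_0+q\Z)}\phi(u)-\frac1q\int_I\phi(u)\,du
=O\Big(\big(1+|I|/q\big)e^{-2\pi h}+h\varepsilon\Big),
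\]
with an absolute implied constant.
\end{lem}

\begin{proof}
Enlarge $I$ by less than $q$ at each end, so that its endpoints lie midway between points of $u_0+q\Z$. This changes the left-hand side by $O(\varepsilon)$. Let $\gamma_+$ and $\gamma_-$ be the upper and lower halves of the boundary of $I+\mathrm i[-qh,qh]$, both oriented from left to right. The residue theorem for $\phi(u)\cot(\pi(u-u_0)/q)$ shows that the left-hand side now equals
\[
\frac1q\sum_\pm\int_{\gamma_\pm}\frac{\phi(u)\,du}{e^{\mp2\pi\mathrm i(u-u_0)/q}-1}.
\]
The denominator has modulus at least $2$ on the vertical sides and at least $e^{2\pi h}-1$ on the horizontal sides.
\end{proof}

\section{Arithmetic Lemmas}
\label{app:arith}

This appendix constructs the function $F$. Apart from the symbols in Lemma~\ref{lem:arith}, its notation is local. All unknowns range over $\N$.

A \emph{test} is an integer polynomial in unknowns $x_i$ and in the quantities $2^{-x_i^2}$ and $e^{-x_i/(x_j+1)}$. It \emph{passes} if its modulus is at most $1/4$, and it \emph{fails} if its modulus is at least $1$. A \emph{system} is a finite list of tests such that, at every tuple, either all tests pass or at least one fails. In the first case the tuple is a \emph{solution}. A polynomial equation is a system, and so is a concatenation of systems. A test may be appended to a system if it passes or fails whenever the earlier tests pass.

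An operation is \emph{expressible} if some system has exactly one solution for each admissible input, this solution contains the output, and its bit length is polynomial in the size of the input. Arguments called \emph{short} contribute their value to this size. The others contribute their bit length. Expressible operations can be composed, provided the short arguments stay polynomially bounded.

An inequality $a\le b$ is imposed by $a+x=b$, with a unique $x$. Quotients, remainders, and ceilings of quotients are therefore expressible, and congruences can be imposed. Coprimality of $a$ and $b\ge1$ is imposed through the unique $x<b$ with $ax\equiv1\pmod b$. We use these devices freely. They introduce only uniquely determined unknowns of polynomial length.

\begin{lem}\label{lem:binom}
With $K$ short, the power $a^K$ is expressible. For $K,a\ge1$, so are
\[
\Sigma(V,K,a)=\sum_{j=0}^K\binom Vj a^j,\qquad \binom VK,\qquad K!\,.
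\]
\end{lem}

\begin{proof}
The test
\begin{equation}\label{eq:pow}
(y+1)\big(1-y\,2^{-x^2}\big)
\end{equation}
vanishes if $y=2^{x^2}$. Otherwise it fails, because $(y+1)|Y-y|\ge Y$ for distinct $y,Y\in\N$. The identity $2^{(x+1)^2}=2\cdot2^{x^2}(2^x)^2$ then expresses $2^x$ for short $x$. Define $l$ by $2^{l}\le2(a+1)<2^{l+1}$, and put $s=(K+2)l$. Then $2^s-a>a^K$, so $a^K=2^{sK}\bmod(2^s-a)$.

Next put $U=(10(V+1)aK)^{K+1}\ge100$ and $Z=U^4$. The logarithmic series gives
\[
Z^K\ln(1+a/Z)=\rho+\varepsilon,\qquad
\rho=\sum_{j=1}^K\frac{(-1)^{j-1}}j\,a^jZ^{K-j},\qquad|\varepsilon|\le U^{-3}.
\]
Here $0<\rho\le aZ^{K-1}$, and the reduced denominator of $\rho$ is at most $K!\le U$. Introduce coprime unknowns $p,q$ with $1\le q\le U$ and $p\le qZ^K$. Append the test
\[
3U^2Z^{K-1}\big(Z-(Z+a)e^{-p/(qZ^K)}\big)=3U^2Z^K(1-e^\Delta),
\qquad Z^K\Delta=\rho-\frac pq+\varepsilon .
\]
Since $|\Delta|\le1$, we have $|\Delta|/2\le|1-e^\Delta|\le2|\Delta|$. If $p/q=\rho$, the test has modulus at most $6/U$ and passes. Otherwise $|\rho-p/q|\ge U^{-2}$, so it has modulus at least $\frac32(1-1/U)$ and fails. This determines $p$ and $q$.

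Let $Y=\sum_{j=0}^K\binom Vja^jZ^{K-j}$. The number $Z^K(1+a/Z)^V$ is at most $2Z^K$ and lies in $[Y,Y+2U^{-3}]$. Hence
\[
\theta=Z^Ke^{V\rho/Z^K}=Z^K(1+a/Z)^Ve^{-V\varepsilon/Z^K}
\]
satisfies $|\theta-Y|\le2U^{-3}+4VU^{-3}<1/100$. With a new unknown $y$, append the test
\[
2\big(Z^K-y\,e^{-Vp/(qZ^K)}\big)=2e^{-V\rho/Z^K}(\theta-y).
\]
The exponential factor lies in $[0.99,1]$. So the test passes for $y=Y$ and fails for every other $y$.

Now $\Sigma(V,K,a)=Y\bmod(Z-1)$, because $\Sigma(V,K,a)\le U$. For $a=1$ we also have $\binom VK=Y\bmod Z$. Finally, Robinson's identity states that $K!=\lfloor X^K/\binom XK\rfloor$ whenever $X>(2K)^{K+1}$ \cite{davis}. We apply it with $X=(2K)^{K+1}+1$.
\end{proof}

For a fixed integer $Q\ge2$, let
\[
\sB_n=\Big\{\sum_{i<n}b_iQ^i:\ b_i\in\{0,1\}\Big\}.
\]
The role of such digit sets was pointed out in \cite{am}. As in \cite{ma}, we store one binary choice modulo each of many prime powers. To add these choices we approximate a constant by an integer polynomial, which is a classical device \cite{ferguson}.

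\begin{lem}\label{lem:digits}
There is a system that, for given $n\ge1$ and $x$, has exactly one solution if $x\in\sB_n$ and none otherwise. The solution has bit length polynomial in $n$.
\end{lem}

\begin{proof}
By Chebyshev's estimates, there is an integer $c_0\ge\max\{Q,3\}$ such that, for $K=c_0n^2$, the interval $(K,2K]$ contains $r\ge n$ primes. Below, $p$ ranges over these primes. Their product $\Pi$ is determined by
\[
\binom{2K}K=\Pi\,\Pi',\qquad \Pi'\mid (K!)^{2K},\qquad\gcd(\Pi,K!)=1 .
\]
Put $\mu=2K+2$ and $\nu=\mu^3$. We say that an integer $Y$ has \emph{coordinates} $y_p$ if $Y\equiv y_p\pmod{p^\nu}$ for every $p$.

\emph{Two constants.}
Impose
\[
K<S<\Pi^{\nu+1},\qquad \Pi\mid S,\qquad \Pi^{\nu+1}\ \Big|\ \binom{S-K-1}K .
\]
The binomial coefficient equals $\prod_{K<i\le2K}(S-i)/K!$. Since $p\mid S$, the only factor $S-i$ divisible by $p$ is $S-p$. So these conditions have exactly one solution, and it satisfies $S\equiv p\pmod{p^{\nu+1}}$ for all $p$. Next impose $J<\Pi^\nu$ and $JS\equiv\Pi\pmod{\Pi^{\nu+1}}$. This determines $J$, which has coordinates $\Pi/p$.

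\emph{Adding coordinates.}
The polynomial
\[
\psi(u)=\bigg(\frac{1-(1-Ku)^{\mu^2}}K\bigg)^{\mu}
\]
has integer coefficients and degree $\nu$. Since $0<1-K/p\le1/2$,
\begin{equation}\label{eq:psi}
1-\mu2^{-\mu^2}\le K^\mu\psi(1/p)\le1 .
\end{equation}
The integer
\[
W=\Pi^\nu\psi(J/\Pi)=\bigg(\frac{\Pi^{\mu^2}-(\Pi-KJ)^{\mu^2}}K\bigg)^\mu
\]
is expressible. Indeed, both exponents are even, so negative bases can be squared first. Since $W$ is an integer polynomial in $\Pi$ and $J$, it has coordinates $\Pi^\nu\psi(1/p)$. For $p'\ne p$, the integer $\Pi^\nu\psi(1/p')$ is divisible by $p^\nu$. Therefore, if $Y$ has coordinates $y_p$, then
\[
YW\equiv\Pi^\nu\sum_py_p\psi(1/p)\pmod{\Pi^\nu}.
\]
Suppose that $y_p\ge0$ and $\sum_py_p<K^\mu$. By \eqref{eq:psi}, the right-hand side lies in $[0,\Pi^\nu)$. Since $\mu K^\mu<2^{\mu^2}$, it follows that
\begin{equation}\label{eq:trace}
\tr(Y):=\bigg\lceil\frac{K^\mu\,(YW\bmod\Pi^\nu)}{\Pi^\nu}\bigg\rceil=\sum_py_p .
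\end{equation}
In particular, $r=\tr(1)$. Put $X=2K+1$. Every sum to which we apply \eqref{eq:trace} is at most $2K^2X^{K-1}<K^\mu$.

\emph{Ordering the primes.}
Call $V$ \emph{small} if $V<\Pi^\nu$ and $\Pi^\nu\mid\binom VK$. The numbers $0,\dots,K-1$ are distinct modulo $p$, and $p\nmid K!$. So small numbers correspond one to one to coordinate vectors with $0\le v_p<K$. For a small $V$ and $a\ge2$, the number
\[
a^{[V]}:=\Sigma(V,K,a-1)
\]
has coordinates $a^{v_p}$, by the binomial theorem.

Introduce two small unknowns $V$ and $V'$, and impose
\begin{align}
\tr\big(X^{[V]}\big)&=\frac{X^r-1}{X-1},\label{eq:bij}\\
\tr\big((S-1-V')X^{[V]}\big)&\equiv K+X\tr\big(SX^{[V]}\big)\pmod{X^r}.\label{eq:order}
\end{align}
Compare digits in base $X$. Since $r<X$, condition \eqref{eq:bij} says that $p\mapsto v_p$ is a bijection onto $\{0,\dots,r-1\}$. Let $p_i$ be the prime with $v_{p_i}=i$, and put $p_{-1}=K$. Then \eqref{eq:order} says that $p_i-1-v'_{p_i}=p_{i-1}$ for $0\le i<r$. This forces the $p_i$ to increase. Conversely, the increasing order gives values $v'_{p_i}\in[0,K)$. So exactly one pair $V,V'$ satisfies the conditions.

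\emph{Choosing the digits.}
Finally, impose
\[
Y<\Pi^\nu,\qquad\Pi^\nu\mid Y(Y-1),\qquad x=\tr\big(YQ^{[V]}\big),\qquad x<Q^n .
\]
The first two conditions describe each coordinate vector with entries $y_p\in\{0,1\}$ exactly once. The third reads $x=\sum_{i<r}y_{p_i}Q^i$. Thus $Y$ exists exactly when $x\in\sB_n$, and it is then unique. All short arguments are polynomially bounded in $n$, and $\Pi\le4^K$. Hence the solution has polynomial length.
\end{proof}

\begin{lem}\label{lem:arith}
Let $g\in\SP$ have witness length $\ell$. There are positive integers $Q,c,d$ and an integer polynomial $F$ in $h$, $k$, $x_i$, $2^{-x_i^2}$, and $e^{-(x_i/h)^2}$, $1\le i\le d$, with the following properties. For a word $w=w_0\cdots w_{n-1}$ with $n\ge1$, put
\[
k_n=(n+1)^{2c},\qquad h_w=2^{k_n}+\sum_{i<n}w_iQ^i .
\]
\begin{enumerate}
\item We have $Q\ge2$, $Q^n\le2^{k_n}$, and $n+\ell(n)\le k_n/2$.
\item For all integers $h\ge1$ and $k$, and all $x\in\N^d$, we have $|F|\ge1$.
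\item If $(h,k)=(h_w,k_{|w|})$, then exactly $g(w)$ tuples $x\in\N^d$ give $F>0$, and their entries are less than $h^2$. For all other $(h,k)$, no tuple gives $F>0$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Encoding computations.}
Take a one-tape polynomial time TM that checks the witnesses $y$ of $w$. Write its configurations as rows of $b$ cells, numbered from $0$, where $b$ is a sufficiently large integer polynomial in $n$. The input $wy$, of length $n'=n+\ell(n)$, begins in cell $3$. The head starts in cell $2$ and stays in cells $2,\dots,b-3$. The two cells at each end remain blank. The machine halts within $b$ steps, and it accepts by resting on the blank cell $2$ in a designated state. A halted configuration is repeated forever.

Encode cell contents, including head and state, by the symbols of $\Xi=\{0,\dots,|\Xi|-1\}$. Use $0$ for a blank, $1$ and $2$ for the input letters, and $\omega$ for the initial content of cell $2$. Let $\delta\colon\Xi^3\to\Xi$ be the local update rule. Concatenate the rows into a sequence $a_0,a_1,\dots$. Because of the blank borders,
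\begin{equation}\label{eq:rule}
a_{i+b+1}=\delta(a_i,a_{i+1},a_{i+2})\qquad(i\ge0).
\end{equation}

Fix $Q>|\Xi|^3$. Using Lemma~\ref{lem:digits}, introduce $n\ge1$, $A\in\sB_n$, $A'\in\sB_{\ell(n)}$, and $X_\tau\in\sB_{b^2}$ for each $\tau=(\tau_0,\tau_1,\tau_2)\in\Xi^3$. The digits of $A$ and $A'$ are $w$ and $y$. Impose
\begin{align*}
\sum_\tau X_\tau&=\frac{Q^{b^2}-1}{Q-1},\\
Z&=\omega Q^2+Q^3\Big(A+Q^nA'+\frac{Q^{n'}-1}{Q-1}\Big)+Q^{b+1}\sum_\tau\delta(\tau)X_\tau,\\
\sum_\tau\tau_jX_\tau&=\lfloor Z/Q^j\rfloor\bmod Q^{b^2}\qquad(j=0,1,2).
\end{align*}
The first sum has no carries, so it assigns exactly one triple $\tau$ to each position $i<b^2$. The last equations identify this triple with the digits $i,i+1,i+2$ of $Z$. The middle equation then says that the digits of $Z$ begin with the initial row and obey \eqref{eq:rule}. Hence $n$, $A$, and $A'$ determine exactly one solution.

Require in addition that digit $b^2+2$ of $Z$ be the accepting symbol. For $A=\sum_iw_iQ^i$ and $n=|w|$, the resulting system has exactly $g(w)$ solutions. They all have bit length polynomial in $n$. Call the unknowns and tests of this system \emph{old}.

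\emph{Introducing the scale $h$.}
Let $c'\ge2$ be twice the largest degree of an old test. For an integer $c$ to be chosen, add the conditions
\[
n\ge1,\qquad l=(n+1)^c,\qquad k=l^2,\qquad u=2^{l^2},\qquad h=u+A,
\]
where $u$ is determined by the single test \eqref{eq:pow}. Add $x_i^{c'}\le h$ for every old unknown $x_i$. For every exponential $e^{-x_i/(x_j+1)}$ in an old test, add an unknown $r_{ij}$ with
\[
r_{ij}^2(x_j+1)\le h^2x_i<(r_{ij}+1)^2(x_j+1),
\]
and replace the exponential by $e^{-(r_{ij}/h)^2}$.

Each new test vanishes or fails. Suppose that they all vanish. Since $e^{-x^2}$ is $1$-Lipschitz, each replacement changes an exponential by at most $1/h$. The old unknowns are at most $h^{1/c'}$, so each old test changes by $O(h^{-1/2})$, with a constant independent of $c$. Also $h\ge2^{4^c}$. Choose $c$ so large that these changes are at most $1/8$, that $h>6^4$, and that the first statement of the lemma holds. Choose it also so large that every old solution satisfies $x_i^{c'}\le2^{k_n}$.

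Each old solution then extends uniquely to the new unknowns, with $(h,k)=(h_w,k_n)$. We have $r_{ij}\le h^{5/4}$. The slack variables in the inequalities for $r_{ij}$ are at most $(2r_{ij}+1)(x_j+1)\le6h^{7/4}<h^2$. All other unknowns are at most $h$.

Let $E_1,\dots,E_m$ be the new tests and the modified old tests, and let $x_1,\dots,x_d$ now denote all unknowns other than $h$ and $k$. At an extended solution, every $|E_i|$ is at most $3/8$. At every other tuple, some $|E_i|$ is at least $7/8$. Choose $s\ge1$ with $m(3/4)^{2s}\le1$, and put
\[
F=2-\sum_{i=1}^m(2E_i)^{2s}.
\]
Then $F\ge1$ at the extended solutions, and $F\le2-(7/4)^2<-1$ elsewhere.
\end{proof}

\end{document}
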